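\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\tz}{\theta_0}
\newcommand{\oT}{\overline{\Theta}}
\newcommand{\cip}{\xrightarrow{\P}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A short proof of asymptotic mixed normality\\ for the LAD estimator of a locally stable SDE}
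\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kulyk and Masuda showed that the least absolute deviation (LAD) estimator of the drift of a locally $\al$-stable stochastic differential equation, $\al\in(0,2)$, is asymptotically mixed normal on a bounded time interval and asymptotically normal in the ergodic regime. We give a short proof of both theorems. One application of It\^o's formula replaces the parametrix expansion of the transition density, the optimal rate is reached in a single step, and the stable central limit theorem is deduced directly from uniqueness in law. The regularity condition on the non-stable part of the L\'evy measure turns out to be unnecessary.
\end{abstract}

\section{Introduction}

This paper concerns the estimation of $\theta\in\Theta\subset\R^m$ in the stochastic differential equation (SDE)
\begin{equation}\label{sde}
dX_t=a(\theta;X_t)\,dt+\sigma(X_{t-})\,dZ_t ,
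\end{equation}
where $Z$ is a pure jump L\'evy process whose small jumps resemble those of a symmetric $\al$-stable process. The solution is observed at the times $t_k=kh$, $0\le k\le n$, with $h=h_n\to0$. Given a regressor $F$ and a weight $V\ge0$, the LAD estimator $\hat\theta_n$ is any measurable minimizer over $\oT$ of
\[
\mathbb{L}_n(\theta)=\sum_{k=1}^n V(X_{t_{k-1}})\,\bigl|X_{t_k}-F_h(\theta;X_{t_{k-1}})\bigr| .
\]
Let $\tz$ be the true value and put $r_n=\sqrt n\,h^{1-1/\al}$. Kulyk and Masuda \cite[Theorems 3.1 and 3.2]{KM} proved that $r_n(\hat\theta_n-\tz)$ has a mixed normal limit when $T_n=nh$ converges to a positive number, and a normal limit when $T_n\to\infty$ and $X$ is ergodic. Their coefficients are only H\"older continuous, and $\mathbb{L}_n$ need not be convex. We prove these two theorems again and simplify each of the three parts of the argument.

\begin{itemize}
\item \emph{The law of one increment.} The proof in \cite{KM} imports from \cite{Kul19} an integral and a uniform bound for the remainder in the parametrix expansion of the transition density. However, an expected absolute deviation is an integral of the \emph{distribution function}. We estimate that function with one use of It\^o's formula (Lemma \ref{lem:ito}). Assumption 2.2 of \cite{KM}, which serves the uniform density bound, can then be dropped.

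\item \emph{The rate.} In \cite{KM}, three consecutive consistency results give the rates $r_n^{-\varsigma}$, $\varsigma<1$. A comparison with a second, convex contrast then gives $r_n^{-1}$. We observe that, on the whole range of $u=r_n(\theta-\tz)$, the predictable part of the contrast grows at least like $|u|^{1+\al/2}$ and the martingale part at most like $|u|^{1+\al/4}$. This gives the rate $r_n^{-1}$ at once, without even a preliminary proof of consistency.

\item \emph{The mixed normal limit.} In \cite{KM} it comes from Jacod's stable limit theorem \cite{Jac97}. Its orthogonality condition is checked through the Jacod--Yor representation theorem and an approximation of arbitrary bounded martingales. We use neither theorem. Instead we tilt the probability measure by the score and note that every limit of the tilted measures solves \eqref{sde} again.
\end{itemize}
Apart from textbook tools, we quote only the qualitative well-posedness theorem by which the model is defined (Proposition \ref{prp:wp}).

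LAD estimation from high-frequency data goes back to Masuda \cite{Mas10}, who treated ergodic Ornstein--Uhlenbeck processes. For the alternative based on the stable quasi-likelihood, see \cite{Mas19,CG20}. We know of no proof of the general theorems other than that of \cite{KM}. From that paper we keep the splitting of the contrast into a predictable and a martingale part, and the use of the Burkholder and Kolmogorov inequalities for the latter. Our other devices also have antecedents. Freezing the coefficients along the flow through the terminal point is the starting point of the parametrix constructions in \cite{KK18,Kul19a,Kul19}, and Bass and Perkins \cite{BP09} used a single freezing step, without a series, to prove uniqueness. The expansion of the absolute value is classical \cite{Pol91,Kni98}, as is summation over dyadic scales \cite{KP90}. The product used for tilting is a real version of that of McLeish \cite{McL74}; see also \cite[Section 3.2]{HH80}. Playing a change of measure against uniqueness is the idea behind \cite{JY77}. Our proof of ergodicity follows the Doob--Khasminskii argument \cite[Chapter 4]{DZ96}.

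Sections \ref{sec:setup} and \ref{sec:main} contain the hypotheses and the theorems. Section \ref{sec:I} establishes the rate and Section \ref{sec:II} the limit law. The estimate for one increment is proved in Appendix \ref{app:A}, and the laws of large numbers and central limit theorems in Appendix \ref{app:B}.

\paragraph{Conventions.}
The positive constants $c,C$ may change from line to line and never depend on $n$ or $h$. We assume $h\le1$ and set $\sgn0=0$ and $v^{\otimes2}=vv^\top$. The integral of $g$ against a measure $\pi$ is written $\pi(g)$. We abbreviate
\[
a(x)=a(\tz;x),\quad \dot a(x)=\nabla_\theta a(\tz;x),\quad x_k=X_{t_{k-1}},\quad
\E_{k-1}=\E[\,\cdot\mid\Ff_{t_{k-1}}],\quad \pi_n(g)=\frac1n\sum_{k=1}^n g(x_k).
\]

\section{Setup and assumptions}\label{sec:setup}

Let $\Theta$ be a bounded domain containing $\tz$, and suppose that $\liminf_nT_n>0$. The pair $(X,Z)$ is a weak solution of \eqref{sde} with $\theta=\tz$ and an arbitrary initial law. We let $(\Ff_t)$ be the filtration generated by $X$ and put $\Ff=\Ff_\infty$. The process $Z=\int\sigma(X_{t-})^{-1}(dX_t-a(X_t)\,dt)$ is adapted to this filtration. Let $\mu_\al$ and $\phi_\al$ be the L\'evy measure and the density of the law with characteristic function $e^{-|\xi|^\al}$, where $\al\in(0,2)$.

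\begin{asm}[Coefficients and noise]\label{A:coef}
There are $\eta,\zeta\in(0,1]$ and $\beta<\al$, with $\al+\eta>1$, such that:
\begin{enumerate}
\item $a(\theta;x)$ is differentiable in $\theta$, and $|a(\theta;x)-a(\theta;y)|\le C|x-y|^\eta$ for $|x-y|\le1$ and $\theta\in\Theta$;
\item $0<\inf\sigma\le\sup\sigma<\infty$, and $|\sigma(x)-\sigma(y)|\le C|x-y|^\zeta$ for $|x-y|\le1$;
\item $\E e^{i\xi Z_t}=e^{-t\psi(\xi)}$ with $\psi(\xi)=\mathrm{P.V.}\int(1-e^{i\xi u})\,\mu(du)$, where the L\'evy measure is $\mu=\mu_\al+\nu$ and the signed measure $\nu$ satisfies $|\nu|(|u|\ge r)\le Cr^{-\beta}$ for $r\in(0,1]$.
\end{enumerate}
\end{asm}

As in \cite{KM}, the model rests on the following result. In the notation of \cite{Kul19}, the compensated drift is $a$, the stable part is symmetric with intensity proportional to $\sigma^\al$, and the residual kernel is the image of $\nu$ under $u\mapsto\sigma(x)u$.

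\begin{prp}[{Kulik \cite[Theorem 3.1 and Section 3.3]{Kul19}}]\label{prp:wp}
Under Assumption \ref{A:coef}, equation \eqref{sde} has a weak solution for each initial law, and this solution is unique in law. It is a time-homogeneous Markov process, and its semigroup $(P_t)$ is strong Feller: $P_tg$ is continuous for $t>0$ and bounded Borel $g$.
\end{prp}

We write $\P_x$ for the law of the solution started at $x$. The strong Feller property will be used only when $T_n\to\infty$.

\begin{asm}[Step size]\label{A:step}
We have $nh^{2\delta}\to0$ for some $\delta>0$ with $\al\delta<\min\{\al+\eta-1,\ \zeta,\ \al-\beta\}$.
\end{asm}

Since $\liminf T_n>0$ and $\eta\le1$, necessarily $\frac12<\delta<1$. Hence $\rho:=\al(1-\delta)$ lies in $(0,1)$. The restrictions on $\delta$ say that $\eta>1-\rho$, $\zeta>\al\delta$ and $\beta<\rho$. Therefore, for all $x,y\in\R$ and $r>0$,
\begin{equation}\label{three}
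\begin{gathered}
|a(x)-a(y)|\le C\bigl(|x-y|^{1-\rho}+|x-y|\bigr),\qquad
|\sigma(x)^\al-\sigma(y)^\al|\le C|x-y|^{\al\delta},\\
\int\Bigl(1\wedge\frac{|u|}{r}\Bigr)|\nu|(du)=\frac1r\int_0^r|\nu|(|u|>s)\,ds\le C(1+r^{-\rho}).
\end{gathered}
\end{equation}
Let $L_\al$ be the generator of the symmetric stable process. The operator in It\^o's formula for $X$ is then
\begin{equation}\label{gen}
\Ll\varphi(y)=a(y)\varphi'(y)+\sigma(y)^\al L_\al\varphi(y)+\int\bigl[\varphi(y+\sigma(y)u)-\varphi(y)\bigr]\nu(du),\qquad\varphi\in C_b^2(\R).
\end{equation}

\begin{asm}[Regressor]\label{A:regr}
The function $F_t(\theta;x)$ is Borel in $x$. There are $\gamma>0$ and a locally bounded Borel function $W\ge1$ such that, for $t\in(0,1]$, $x\in\R$ and $\theta,\theta'\in\Theta$,
\begin{align}
|F_t(\theta;x)-x-ta(\theta;x)|&\le t^{1+\gamma}W(x),\label{Fa}\\
|F_t(\tz;x)-f_t|&\le t^{1/\al+\delta}W(x),\label{Fb}\\
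|F_t(\theta;x)-F_t(\theta';x)|&\le t|\theta-\theta'|W(x),\label{Fc}\\
|F_t(\theta;x)-F_t(\tz;x)-t\dot a(x)\cdot(\theta-\tz)|&\le t|\theta-\tz|\bigl(|\theta-\tz|^\gamma+t^\gamma\bigr)W(x).\label{Fd}
\end{align}
In \eqref{Fb}, $f$ is some solution of $f'=a(f)$ with $f_0=x$.
\end{asm}

Divide \eqref{Fc} and \eqref{Fd} by $t$ and let $t\to0$, using \eqref{Fa}. The first inequality shows that $a(\cdot\,;x)$ is $W(x)$-Lipschitz. Thus $|\dot a|\le W$, and $a$ and $F$ extend to $\oT$ with the same bounds. The second shows that $\dot a$ is a locally uniform limit of difference quotients, so $\dot a$ is continuous.

\begin{rem}
Assumptions \ref{A:coef}, \ref{A:step} and \ref{A:regr} correspond to Assumptions 2.1, 2.3 and 2.4 of \cite{KM}, with some unused requirements on $F$ left out. Taking $\sigma>0$ and $W\ge1$ is only a normalization. In \cite{KM}, condition \eqref{Fc} is written as $|\nabla_\theta F_t|\le tW$, which implies \eqref{Fc} for convex $\Theta$. It is the form \eqref{Fc} that is used there, in the proof of Lemma 4.2.

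We have no counterpart of \cite[Assumption 2.2]{KM}. For $\al\le1$ that condition forbids atoms of $\nu$, so it excludes, for example, the sum of a stable process and an independent Poisson process.
\end{rem}

\section{Main results}\label{sec:main}

Each of the two sampling regimes comes with a bounded weight $V$ and a probability measure $\pi$, specified below. In terms of these, put
\[
\Gamma_0=\pi\bigl(V^2\dot a^{\otimes2}\bigr),\qquad
\Sigma_0=\pi\bigl(V\sigma^{-1}\dot a^{\otimes2}\bigr),\qquad
\Lambda_0(\theta)=\pi\bigl(V^2(a(\theta;\cdot)-a)^2\bigr).
\]

\begin{asm}[Identifiability]\label{A:id}
With probability one, $\Lambda_0(\theta)>0$ for all $\theta\in\oT\setminus\{\tz\}$, and $\Gamma_0$ is positive definite.
\end{asm}

Since $\Lambda_0$ is continuous, the first condition means that $\inf_{|\theta-\tz|\ge\eps}\Lambda_0(\theta)>0$ a.s.\ for every $\eps>0$. This is the sense in which global identifiability is used in \cite[proof of Proposition 4.1]{KM}. The second condition makes $\Sigma_0\ge c\,\Gamma_0$ invertible, and we set
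\[
\mathcal A_0=(2\phi_\al(0))^{-2}\,\Sigma_0^{-1}\Gamma_0\Sigma_0^{-1}.
\]

\subsection{Finite observation horizon}

Suppose that $T_n\to T\in(0,\infty)$. We take $V\equiv1$ and the random measure $\pi(g)=T^{-1}\int_0^Tg(X_t)\,dt$. Write $MN(0,A)$ for the law which, conditionally on $\Ff$, is centered Gaussian with covariance $A$.

\begin{thm}\label{t1}
Under Assumptions \ref{A:coef}--\ref{A:regr} and \ref{A:id}, the sequence $r_n(\hat\theta_n-\tz)$ converges stably in law, and in particular in law, to $MN(0,\mathcal A_0)$.
\end{thm}

\subsection{Infinite observation horizon}

Suppose that $T_n\to\infty$. As in \cite[Remark 3.3]{KM}, the weight $V\ge0$ is a bounded Borel function.

\begin{asm}[Invariant measure and moments]\label{A:erg}
The semigroup $(P_t)$ has an invariant probability measure $\pi$, and $\sup_{t\ge0}\E[V(X_t)^pW(X_t)^{2p}]<\infty$ for some $p>1$.
\end{asm}

\begin{thm}\label{t2}
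Under Assumptions \ref{A:coef}--\ref{A:regr}, \ref{A:id} and \ref{A:erg}, the sequence $r_n(\hat\theta_n-\tz)$ converges in law to $N(0,\mathcal A_0)$.
\end{thm}

\begin{rem}
Theorem 3.2 of \cite{KM} is also formulated in terms of $\pi$, so Theorem \ref{t2} contains it. In order to obtain $\pi$, it is assumed there that
\[
\limsup_{|x|\to\infty}\frac{a(x)\sgn x}{|x|^\kappa}<0,\qquad\int_{|u|>1}|u|^q\mu(du)<\infty
\]
for some $\kappa>-1$ and $q>0$ with $\kappa+q>1$. Our proof does not use this condition.

The condition does yield $\pi$ if $\kappa>0$ or $\E Z_1=0$. Choose $r\in(0,q\wedge2)$ with $\kappa+r>1$, taking $r\le1$ if $\kappa>0$, and let $U(x)=(1+x^2)^{r/2}$. Then $U''$ is bounded, and either $U$ is $r$-H\"older ($r\le1$) or $U'$ is $(r-1)$-H\"older and $\E Z_1=0$. In both cases the jump part of $\Ll U$ is bounded, while $aU'\to-\infty$ as $|x|\to\infty$. So the Krylov--Bogolyubov theorem applies.

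In the remaining case the existence of $\pi$ has to be read as a hypothesis. For instance, let $a(x)=-\tanh x$, $\sigma\equiv1$ and $\mu(du)=1_{|u|\le1}\mu_\al(du)+1_{[1,2]}(u)\,du$. The condition holds with $\kappa=0$, but $\E Z_1=3/2$ and $X_t\ge X_0-t+Z_t\to\infty$.
\end{rem}

\section{Proofs, I: Consistency at the optimal rate}\label{sec:I}

The two regimes are treated together, under the hypotheses of the corresponding theorem. From $r_n=\sqrt{T_n}\,h^{1/2-1/\al}$, $nh^2\to0$ and $h\ge c/n$ we get
\begin{equation}\label{rn}
r_n\to\infty,\qquad r_n\le Ch^{-1/\al}\le Cn^{1/\al}.
\end{equation}

\subsection{Residuals and averages}

Under $\P_x$, consider the normalized residual $Y=h^{-1/\al}(X_h-F_h(\tz;x))$, and define
\[
S_h(x,z)=\E_x\sgn(z-Y),\qquad
\Psi_h(x,v)=\E_x\bigl[|Y-v|-|Y|\bigr]=\int_0^vS_h(x,z)\,dz .
\]
For an exactly stable residual, $S_h$ would be $\Phi(z):=2\int_0^z\phi_\al(y)\,dy$. The next lemma is proved in Appendix \ref{app:A}.

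\begin{lem}\label{lem:cdf}
There are numbers $\sigma_h(x)\in[\inf\sigma,\sup\sigma]$, with $\sigma_h\to\sigma$ locally uniformly as $h\to0$, such that
\[
\bigl|S_h(x,z)-\Phi(z/\sigma_h(x))\bigr|\le Ch^\delta W(x),\qquad x\in\R,\ |z|\le1 .
\]
\end{lem}

We use it through three consequences, valid for all $x,v\in\R$:
\begin{align}
\Psi_h(x,v)&\ge c\,(v^2\wedge|v|)-Ch^\delta W(x)|v|,\label{low}\\
\bigl|\Psi_h(x,v)-\phi_\al(0)v^2/\sigma_h(x)\bigr|&\le Cv^2(|v|\wedge1)+Ch^\delta W(x)|v|,\label{quad}\\
|\E_x\sgn Y|+\P_x(|Y|\le|v|)&\le C|v|+Ch^\delta W(x).\label{small}
\end{align}
Indeed, $S_h$ is nondecreasing in $z$, so $S_h(x,z)\sgn z\ge c(|z|\wedge1)-Ch^\delta W(x)$ for all $z$. Integration gives \eqref{low}. Next,
\[
|S_h(x,z)-2\phi_\al(0)z/\sigma_h(x)|\le C|z|(|z|\wedge1)+Ch^\delta W(x),
\]
by Taylor's formula for $|z|\le1$ and because $|S_h|\le1$ otherwise. Integration gives \eqref{quad}. Finally, \eqref{small} follows from $\E_x\sgn Y=-S_h(x,0)$ and $2\P_x(|Y|<z)\le S_h(x,z)-S_h(x,-z)$ for $z>0$.

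The second tool is a law of large numbers, proved in Appendix \ref{app:B}.

\begin{lem}\label{lem:lln}
We have $\pi(VW^2)<\infty$ a.s.\ and $\pi_n(VW^2)=O_\P(1)$. Let $g_n$ be Borel functions with $|g_n|\le CVW^2$ that converge locally uniformly to $g$. If the horizon is finite, assume also that $g$ is continuous. Then $\pi_n(g_n)\cip\pi(g)$.
\end{lem}

\subsection{The contrast in the local parameter}

For $u\in U_n:=r_n(\oT-\tz)$ put
\[
d_n(u;x)=h^{-1/\al}\bigl(F_h(\tz+u/r_n;x)-F_h(\tz;x)\bigr).
\]
By \eqref{Fc},
\begin{equation}\label{lip}
d_n(0;x)=0,\qquad|d_n(u;x)-d_n(u';x)|\le n^{-1/2}W(x)|u-u'| .
\end{equation}
Let $Y_k=h^{-1/\al}(X_{t_k}-F_h(\tz;x_k))$. The vector $\hat u_n=r_n(\hat\theta_n-\tz)$ minimizes over $U_n$ the function
\[
G_n(u)=h^{-1/\al}\bigl(\mathbb{L}_n(\tz+u/r_n)-\mathbb{L}_n(\tz)\bigr)=\sum_{k=1}^nV(x_k)\bigl(|Y_k-d_n(u;x_k)|-|Y_k|\bigr).
\]
By the Markov property, the predictable and martingale parts of this sum are
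\[
A_n(u)=\sum_{k=1}^nV(x_k)\Psi_h\bigl(x_k,d_n(u;x_k)\bigr),\qquad M_n(u)=G_n(u)-A_n(u).
\]

\begin{lem}\label{lem:mart}
There are random variables $K_n=O_\P(1)$ such that, for all $R\ge1$ and all $u,u'\in U_n$ with $|u|,|u'|\le R$,
\[
|M_n(u)-M_n(u')|\le K_nR^{1/2+\al/4}|u-u'|^{1/2}.
\]
In particular, $|M_n(u)|\le K_n|u|^{1+\al/4}$ whenever $|u|\ge1$.
\end{lem}

\begin{proof}
The formula $\inf_{u'\in U_n}\{d_n(u';x)+n^{-1/2}W(x)|u-u'|\}$ extends $d_n$ to all $u\in\R^m$ and preserves \eqref{lip}. So we may regard $M_n$ as a continuous random field on $\R^m$.

Fix $b>0$ and delete from $M_n$ the summands whose index $k$ satisfies $\sum_{j\le k}V(x_j)^2W(x_j)^2>bn$. This operation is predictable. It has no effect when $\pi_n(V^2W^2)\le b$, and by Lemma \ref{lem:lln} the probability of this event tends to one as $b\to\infty$, uniformly in $n$. It therefore suffices to treat the truncated field.

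The $k$th summand of $M_n(u)-M_n(u')$ is at most $2n^{-1/2}V(x_k)W(x_k)|u-u'|$ in absolute value. Burkholder's inequality gives
\[
\E|M_n(u)-M_n(u')|^{4m}\le C_b|u-u'|^{4m}.
\]
By Kolmogorov's continuity theorem \cite[Theorem I.2.1]{RY99}, a continuous field with this bound has a $\frac12$-H\"older seminorm on $[-1,1]^m$ whose mean is bounded in terms of $C_b$ and $m$. The field $u\mapsto R^{-1}M_n(Ru)$ satisfies the same bound. Hence the $\frac12$-H\"older seminorm $H_{n,R}$ of $M_n$ on $[-R,R]^m$ satisfies $\E H_{n,R}\le C_b'R^{1/2}$. The variables
\[
K_n=2\sum_{j\ge0}2^{-j(1/2+\al/4)}H_{n,2^j}
\]
thus have bounded means, and the claim follows on choosing $j$ with $R\le2^j<2R$.
\end{proof}

The two identifiability conditions enter through a single quantity. Put
\[
D_n(\theta;x)=\frac{F_h(\theta;x)-F_h(\tz;x)}{h|\theta-\tz|},\qquad
I_n=\inf_{\theta\in\oT\setminus\{\tz\}}\pi_n\bigl(V\,(D_n(\theta;\cdot)^2\wedge1)\bigr).
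\]

\begin{lem}\label{lem:id}
We have $\lim_{\eps\downarrow0}\limsup_n\P(I_n<\eps)=0$.
\end{lem}

\begin{proof}
Otherwise there are $n_j\uparrow\infty$ with $\inf_j\P(I_{n_j}<1/j)>0$. By Lemma \ref{lem:lln} and a diagonal argument, we may assume that the measures $V\,d\pi_{n_j}$ converge vaguely to $V\,d\pi$ almost surely. With positive probability, $I_{n_j}<1/j$ infinitely often. Fix such an outcome at which the vague convergence and Assumption \ref{A:id} also hold.

Along a further subsequence there are points $\theta_n\ne\tz$ with
\[
\pi_n\bigl(V\,(D_n(\theta_n;\cdot)^2\wedge1)\bigr)\to0,\qquad\theta_n\to\theta\in\oT,\qquad\frac{\theta_n-\tz}{|\theta_n-\tz|}\to\ell .
\]
The functions $D_n(\theta_n;\cdot)$ converge locally uniformly to a continuous function $D$. If $\theta\ne\tz$, then $D=(a(\theta;\cdot)-a)/|\theta-\tz|$ by \eqref{Fa} and \eqref{Fc}. If $\theta=\tz$, then $D=\ell\cdot\dot a$ by \eqref{Fd}. Vague convergence now gives $\pi(V(D^2\wedge1))=0$, that is, $VD=0$ $\pi$-a.e. So $\Lambda_0(\theta)=0$ in the first case and $\Gamma_0\ell\cdot\ell=0$ in the second. Both contradict Assumption \ref{A:id}.
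\end{proof}

\subsection{The rate}

\begin{prp}\label{prp:rate}
We have $\hat u_n=O_\P(1)$.
\end{prp}

\begin{proof}
Let $u=r_n(\theta-\tz)\in U_n$ with $|u|\ge1$. Since $\Theta$ is bounded, \eqref{rn} gives $\sqrt n\ge c|u|^{\al/2}$. Since $d_n(u;x)=n^{-1/2}|u|D_n(\theta;x)$, it follows that
\[
n\,(d_n^2\wedge|d_n|)\ge\bigl(|u|^2\wedge\sqrt n\,|u|\bigr)(D_n^2\wedge1)\ge c|u|^{1+\al/2}(D_n^2\wedge1).
\]
By \eqref{low}, \eqref{lip} and Lemma \ref{lem:mart},
\[
G_n(u)\ge cI_n|u|^{1+\al/2}-\bigl(C\sqrt n\,h^\delta\pi_n(VW^2)+K_n\bigr)|u|^{1+\al/4}.
\]
The expression in parentheses does not depend on $u$ and is $O_\P(1)$. As $G_n(\hat u_n)\le G_n(0)=0$, we obtain $I_n|\hat u_n|^{\al/4}1_{\{|\hat u_n|\ge1\}}=O_\P(1)$. Lemma \ref{lem:id} completes the proof.
\end{proof}

\section{Proofs, II: The limit law}\label{sec:II}

\subsection{The score and the quadratic approximation}

Define the score
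\[
\Xi_n=\frac1{\sqrt n}\sum_{k=1}^nV(x_k)\dot a(x_k)s_k,\qquad s_k=\sgn Y_k-\E_{k-1}\sgn Y_k .
\]
By \eqref{small} with $v=0$, the variance of $\sgn Y$ under $\P_x$ tends to one locally uniformly in $x$. Lemma \ref{lem:lln} therefore gives
\begin{equation}\label{bracket}
\frac1n\sum_{k=1}^nV(x_k)^2\dot a(x_k)^{\otimes2}\,\E_{k-1}s_k^2\cip\Gamma_0 .
\end{equation}
From this we deduce the following in Appendix \ref{app:B}.

\begin{prp}\label{prp:clt}
If the horizon is finite, $\Xi_n$ converges stably in law to $MN(0,\Gamma_0)$. If it is infinite, $\Xi_n$ converges in law to $N(0,\Gamma_0)$.
\end{prp}

Every fixed ball lies in $U_n$ for large $n$, and on such a ball the contrast is nearly quadratic.

\begin{prp}\label{prp:quad}
For every $R\ge1$,
\[
\sup_{|u|\le R}\bigl|G_n(u)+u\cdot\Xi_n-\phi_\al(0)\Sigma_0u\cdot u\bigr|\cip0 .
\]
\end{prp}

\begin{proof}
By \eqref{lip} and \eqref{Fd}, the function $\sqrt n\,d_n(u;x)$ is bounded by $RW(x)$ and tends to $u\cdot\dot a(x)$, uniformly in $|u|\le R$ and locally uniformly in $x$. By \eqref{quad} and $\sqrt n\,h^\delta\to0$, the functions
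\[
g_n(x)=V(x)\sup_{|u|\le R}\Bigl|n\Psi_h\bigl(x,d_n(u;x)\bigr)-\phi_\al(0)\frac{(u\cdot\dot a(x))^2}{\sigma(x)}\Bigr|
\]
are then bounded by $C_RVW^2$ and tend to zero locally uniformly. Applying Lemma \ref{lem:lln} to $g_n$ and to the entries of $V\sigma^{-1}\dot a^{\otimes2}$, we get
\[
\sup_{|u|\le R}|A_n(u)-\phi_\al(0)\Sigma_0u\cdot u|\cip0 .
\]

Now fix $u$. The variable $M_n(u)+u\cdot\Xi_n$ is the compensated sum of the terms
\[
V(x_k)\bigl(|Y_k-d_n(u;x_k)|-|Y_k|+n^{-1/2}u\cdot\dot a(x_k)\sgn Y_k\bigr).
\]
Since $0\le|y-v|-|y|+v\sgn y\le2|v|1_{\{|y|\le|v|\}}$, its predictable quadratic variation is at most $\pi_n(\tilde g_n)$, where
\[
\tilde g_n(x)=2V(x)^2\Bigl[\bigl(\sqrt n\,d_n(u;x)-u\cdot\dot a(x)\bigr)^2+4n\,d_n(u;x)^2\,\P_x\bigl(|Y|\le|d_n(u;x)|\bigr)\Bigr].
\]
Again $\tilde g_n\le C_RVW^2$, and $\tilde g_n\to0$ locally uniformly by \eqref{small}. Lemma \ref{lem:lln} and Lenglart's inequality give $M_n(u)+u\cdot\Xi_n\cip0$.

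To make this uniform, take a finite $\eps$-net of the ball $\{|u|\le R\}$. By Lemma \ref{lem:mart}, the supremum of $|M_n(u)+u\cdot\Xi_n|$ over the ball exceeds its maximum over the net by at most $K_nR\sqrt\eps+|\Xi_n|\eps$. Both $K_n$ and $\Xi_n$ are $O_\P(1)$, and $\eps$ is arbitrary.
\end{proof}

\subsection{End of the proof}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
Put $u_n^*=(2\phi_\al(0)\Sigma_0)^{-1}\Xi_n$. By Propositions \ref{prp:rate} and \ref{prp:clt}, both $\hat u_n$ and $u_n^*$ are $O_\P(1)$. In particular $u_n^*\in U_n$ with probability tending to one. On that event, Proposition \ref{prp:quad} and completion of the square give
\[
0\ge G_n(\hat u_n)-G_n(u_n^*)=\phi_\al(0)\,\Sigma_0(\hat u_n-u_n^*)\cdot(\hat u_n-u_n^*)+o_\P(1).
\]
Since $\Sigma_0$ is a.s.\ positive definite, we conclude that
\[
r_n(\hat\theta_n-\tz)=(2\phi_\al(0)\Sigma_0)^{-1}\Xi_n+o_\P(1).
\]
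The matrix $\Sigma_0$ is $\Ff$-measurable, and it is deterministic when the horizon is infinite. Both theorems therefore follow from Proposition \ref{prp:clt}.
\end{proof}

\appendix

\section{The distribution function of one increment}\label{app:A}

We use two facts about the stable law. First, $\Phi\in C_b^2(\R)$ and $\Phi'(z)\le C(1+|z|)^{-1-\al}$; see \cite[Section 14]{Sat99}. Second, the stable semigroup at time $t$ maps $\Phi$ to $\Phi((1+t)^{-1/\al}\,\cdot\,)$. Differentiating at $t=0$ gives
\begin{equation}\label{LPhi}
L_\al\Phi(z)=-z\Phi'(z)/\al .
\end{equation}
For a continuous function $g$ on $[0,h]$, write $\sigma[g]=\bigl(h^{-1}\int_0^h\sigma(g_s)^\al ds\bigr)^{1/\al}$.

\begin{lem}\label{lem:ito}
For every $x\in\R$ and every solution $g$ of $g'=a(g)$ on $[0,h]$,
\[
\Bigl|\E_x\sgn(g_h-X_h)-\Phi\Bigl(\frac{g_0-x}{h^{1/\al}\sigma[g]}\Bigr)\Bigr|\le Ch^\delta ,
\]
where $C$ does not depend on $x$ or $g$.
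\end{lem}

\begin{proof}
For $\eps>0$, $s\in[0,h]$ and $y\in\R$ put
\[
\tau=\eps+\int_s^h\sigma(g_r)^\al dr,\qquad z=\frac{g_s-y}{\tau^{1/\al}},\qquad w(s,y)=\Phi(z).
\]
By \eqref{gen} and \eqref{LPhi},
\[
(\partial_s+\Ll)w=\frac{a(g_s)-a(y)}{\tau^{1/\al}}\,\Phi'(z)+\frac{\sigma(g_s)^\al-\sigma(y)^\al}{\al\tau}\,z\Phi'(z)+\int\Bigl[\Phi\Bigl(z-\frac{\sigma(y)u}{\tau^{1/\al}}\Bigr)-\Phi(z)\Bigr]\nu(du).
\]
We have $|g_s-y|=\tau^{1/\al}|z|$ and $\tau^{-\rho/\al}=\tau^{\delta-1}$. The three inequalities in \eqref{three} therefore bound the three terms, in absolute value, by constant multiples of
\[
\bigl(\tau^{\delta-1}|z|^{1-\rho}+|z|\bigr)\Phi'(z),\qquad\tau^{\delta-1}|z|^{1+\al\delta}\Phi'(z),\qquad1+\tau^{\delta-1}.
\]
The decay of $\Phi'$ absorbs all the powers of $|z|$, and $\tau\ge c(h-s)$. Hence $|(\partial_s+\Ll)w|\le C(h-s)^{\delta-1}$, uniformly in $y$ and $\eps$. The local martingale in It\^o's formula for $w(s,X_s)$ is thus bounded, and
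\[
|\E_xw(h,X_h)-w(0,x)|\le C\int_0^h(h-s)^{\delta-1}ds\le Ch^\delta .
\]
Let $\eps\to0$. Then $w(h,X_h)=\Phi(\eps^{-1/\al}(g_h-X_h))$ tends boundedly to $\sgn(g_h-X_h)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cdf}]
Take the solution $f$ from \eqref{Fb} with $t=h$, and put $\sigma_h(x)=\sigma[f]$. Since $a$ has linear growth, $|f_s-x|\le Ch(1+|x|)$ on $[0,h]$. So $\sigma_h\to\sigma$ locally uniformly.

We may assume that $h^\delta W(x)\le1$, since the estimate is trivial otherwise. By Peano's theorem and linear growth, the equation $g'=a(g)$ has a solution on $[0,h]$ with the terminal value $g_h=F_h(\tz;x)+h^{1/\al}z$. Put $\Delta_s=h^{-1/\al}(g_s-f_s)$. Lemma \ref{lem:ito} reads
\[
|S_h(x,z)-\Phi(\Delta_0/\sigma[g])|\le Ch^\delta .
\]
By \eqref{Fb}, $|\Delta_h-z|\le h^\delta W(x)$, so $|\Delta_h|\le2$. By \eqref{three}, $|\Delta_s'|\le Ch^{\delta-1}(1+|\Delta_s|)$. Gronwall's inequality gives $\sup_s|\Delta_s|\le C$, and hence $|\Delta_0-\Delta_h|\le Ch^\delta$. Using \eqref{three} once more, we obtain
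\[
|\Delta_0-z|\le Ch^\delta W(x),\qquad|\sigma[g]^\al-\sigma[f]^\al|\le C\sup_s|g_s-f_s|^{\al\delta}\le Ch^\delta .
\]
Since $|z|\le1$ and $\sigma$ is bounded above and below, $|\Delta_0/\sigma[g]-z/\sigma_h(x)|\le Ch^\delta W(x)$. The lemma follows because $\Phi$ is Lipschitz.
\end{proof}

\section{Limit theorems}\label{app:B}

\subsection{Finite observation horizon}

\begin{proof}[Proof of Lemma \ref{lem:lln}]
The path of $X$ on $[0,T+1]$ is bounded. This gives the assertions about $VW^2$, and also $\pi_n(g_n-g)\to0$ a.s. The function $t\mapsto g(X_t)$ is c\`adl\`ag, so its Riemann sums converge: $\pi_n(g)\to\pi(g)$ a.s.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:clt}]
Changing $\dot a$ outside a large interval affects $\Xi_n$ and $\Gamma_0$ only on an event of small probability. So we may replace $\dot a$ in both by a bounded continuous function. Fix $\lambda\in\R^m$ and put
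\[
\chi_k=n^{-1/2}\,\lambda\cdot\dot a(x_k)\,s_k\,1_{\{k\le n\}},\qquad\Pi_{k,n}=\prod_{j\le k}(1+\chi_j),\qquad\Pi_n=\Pi_{n,n}.
\]
We have $\E_{k-1}\chi_k=0$ and $|\chi_k|\le Cn^{-1/2}$. Thus, for large $n$, the sequence $(\Pi_{k,n})_{k\ge0}$ is a positive martingale started at $1$, and $\E\Pi_n^2\le(1+C/n)^n\le e^C$.

\smallskip
\emph{Step 1: $\Pi_n\to1$ weakly in $L^2(\P)$.}
By weak compactness, it suffices to show that every weak limit point $\Pi$ equals $1$. The measure $\Q=\Pi\cdot\P$ is a probability that agrees with $\P$ on $\Ff_0$. We check that each of the $\P$-martingales $N_t=e^{i\xi Z_t+t\psi(\xi)}$, $\xi\in\R$, is also a $\Q$-martingale.

Splitting the jumps of $Z$ at the level $\eps$ gives
\[
\E[|Z_h|\wedge1]\le C_\eps h+\Bigl(h\int_{|u|\le\eps}u^2\mu(du)\Bigr)^{1/2}.
\]
Since $\eps$ is arbitrary, $\E|N_h-1|=o(\sqrt h)$.

Let $s<t$ and $B\in\Ff_s$, and put $j=\lceil s/h\rceil$, $l=\lceil t/h\rceil$. Using the martingale property first of $\Pi_{\cdot,n}$ and then of $N$, we get
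\[
\E\bigl[\Pi_n1_B(N_{t_l}-N_{t_j})\bigr]
=\sum_{k=j+1}^{l}\E\bigl[1_B\Pi_{k,n}(N_{t_k}-N_{t_{k-1}})\bigr]
=\sum_{k=j+1}^{l}\E\bigl[1_B\Pi_{k-1,n}\,\chi_k(N_{t_k}-N_{t_{k-1}})\bigr].
\]
The process $N$ is bounded on $[0,t+1]$, so $\E_{k-1}|N_{t_k}-N_{t_{k-1}}|\le C\,\E|N_h-1|$. At most $n$ terms are nonzero, and $\E\Pi_{k-1,n}=1$. The modulus of the sum is therefore at most $C\sqrt n\,\E|N_h-1|=o(\sqrt{nh})=o(1)$. Moreover, $N_{t_l}-N_{t_j}\to N_t-N_s$ in $L^2(\P)$. Hence $\E_\Q[1_B(N_t-N_s)]=0$.

It follows that, under $\Q$, the process $Z$ is an $(\Ff_t)$-L\'evy process with exponent $\psi$. Equation \eqref{sde} still holds under $\Q$, because an absolutely continuous change of measure preserves stochastic integrals. Uniqueness in law gives $\Q=\P$, that is, $\Pi=1$.

\smallskip
\emph{Step 2: Laplace transforms.}
The sum $\sum_k(\chi_k^2-\E_{k-1}\chi_k^2)$ has variance $O(1/n)$, so \eqref{bracket} gives $\sum_k\chi_k^2\cip\Gamma_0\lambda\cdot\lambda$. By Taylor's formula for the logarithm,
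\[
J_n:=\frac{e^{\lambda\cdot\Xi_n}}{\Pi_n}=\exp\Bigl(\frac12\sum_k\chi_k^2+O(n^{-1/2})\Bigr),
\]
with a deterministic bound on the remainder. Thus the $J_n$ are uniformly bounded and converge to $e^{\Gamma_0\lambda\cdot\lambda/2}$ in probability, hence in $L^2(\P)$. Together with Step 1, this yields
\[
\E\bigl[1_Be^{\lambda\cdot\Xi_n}\bigr]=\E[\Pi_n1_BJ_n]\to\E\bigl[1_Be^{\Gamma_0\lambda\cdot\lambda/2}\bigr],\qquad B\in\Ff,\ \lambda\in\R^m .
\]
Convergence of moment generating functions implies convergence in law. Applying this under each $\P(\cdot\mid B)$ with $\P(B)>0$ gives the stable convergence.
\end{proof}

\subsection{Infinite observation horizon}

\begin{proof}[Proof of Lemma \ref{lem:lln}]
\emph{Step 1: $\pi$ has full support.}
Otherwise some component $O$ of the complement of the support has an endpoint $y_0$ in the support. Since $\beta<\al$, the measure $\mu$ charges both $(0,r)$ and $(-r,0)$ for every $r>0$. Hence there is a nonnegative $\varphi\in C_c^2(O)$ with $\int\varphi(y_0+\sigma(y_0)u)\,\mu(du)>0$. Outside $O$ we have $\Ll\varphi(y)=\int\varphi(y+\sigma(y)u)\,\mu(du)$. This expression is nonnegative, and by Fatou's lemma it is positive near $y_0$. So $\pi(\Ll\varphi)>0$, whereas invariance and It\^o's formula give $\pi(\Ll\varphi)=0$.

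\smallskip
\emph{Step 2: ergodicity.}
If $\pi(B)=0$, the continuous function $P_11_B$ vanishes $\pi$-a.e., hence everywhere by Step 1. So the law of $X_1$ is absolutely continuous with respect to $\pi$. Consequently, the law of $(X_{1+t})_{t\ge0}$ is absolutely continuous with respect to the stationary law $\P_\pi$.

Similarly, if $P_11_B=1_B$ $\pi$-a.e., then the continuous function $P_11_B$ takes only the values $0$ and $1$. It is therefore constant, and $\pi(B)\in\{0,1\}$. By the standard criterion \cite[Theorem 3.2.4]{DZ96}, the law $\P_\pi$ is ergodic.

\smallskip
\emph{Step 3: bounded functions.}
Let $g$ be bounded and Borel. Then $\E_\pi|g(X_t)-g(X_0)|\to0$ as $t\to0$. This is clear for continuous $g$, and it follows in general by approximation in $L^1(\pi)$. For any $s\ge0$ and $l\ge1$, stationarity gives
\[
\E_\pi\Bigl|\frac1l\sum_{k=0}^{l-1}g(X_{s+kh})-\pi(g)\Bigr|
\le\sup_{t\le h}\E_\pi|g(X_t)-g(X_0)|+\E_\pi\Bigl|\frac1{lh}\int_0^{lh}g(X_t)\,dt-\pi(g)\Bigr| .
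\]
By the ergodic theorem, the right side tends to zero as $h\to0$ and $lh\to\infty$. Convergence in probability is preserved under an absolutely continuous change of measure. By Step 2, the average of $g(x_k)$ over those $k\le n$ with $t_{k-1}\ge1$ therefore tends to $\pi(g)$ in $\P$-probability. The other indices form a fraction $O(1/T_n)$ of the total, so $\pi_n(g)\cip\pi(g)$.

\smallskip
\emph{Step 4: the general case.}
Put $H=VW^2$. Assumption \ref{A:erg} gives $\E\pi_n(H^p)\le C$. By Step 3, $\pi(H^p\wedge b)\le C$ for all $b>0$, so $\pi(H^p)\le C$. This proves the first two assertions. For $R>0$,
\[
|\pi_n(g_n)-\pi(g)|\le\sup_{|x|\le R}|g_n-g|+\bigl|(\pi_n-\pi)(g1_{\{|x|\le R\}})\bigr|+C(\pi_n+\pi)(H1_{\{|x|>R\}}).
\]
The first two terms tend to zero in probability. By H\"older's inequality and Step 3, the upper limit of the mean of the third is at most $C\pi(|x|>R)^{1-1/p}$. It remains to let $R\to\infty$.
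\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:clt}]
The conditional covariances in \eqref{bracket} converge to the deterministic matrix $\Gamma_0$. Lyapunov's condition holds, because
\[
\sum_{k=1}^n\E\bigl|n^{-1/2}V(x_k)\dot a(x_k)s_k\bigr|^{2p}\le Cn^{1-p}\sup_{t\ge0}\E\bigl[V(X_t)^pW(X_t)^{2p}\bigr]\to0 .
\]
Under these two conditions, the martingale central limit theorem \cite[Corollary 3.1 and the remarks after it]{HH80} gives convergence in law to $N(0,\Gamma_0)$.
\end{proof}

\end{document}
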